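# Metropolis Rejection and the Diffusion Limit of Loss Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Loss networks are the standard model for systems in which a request needs several resources at once and is turned away if any of them is exhausted. The fluctuations of their stationary distribution at large capacity were determined by Kelly (1986) and Hunt and Kelly (1989). The corresponding limit for the process has, to our knowledge, been established only for a single link. In this paper, we obtain it for fixed-routing networks of arbitrary topology, with any mixture of underloaded, critical and overloaded links, under a non-degeneracy condition weaker than the usual one. We treat blocking as a Metropolis rejection, following the principle of Fishman et al. (2023) that rejection turns into reflection. The limit is a reflected Ornstein–Uhlenbeck process in a polyhedron. Its covariance, drift and reflection directions are governed by one matrix, given by a variational formula, and we determine exactly when this matrix differs from the natural projection formula. We also prove a joint limit theorem for the numbers of lost calls.

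## 1 Introduction

Since Erlang's work on telephony, loss networks have been a basic model of resource sharing (Kelly, 1991; Zachary and Ziedins, 2009). A call holds circuits on several links for its whole duration, and it is lost if one of these links lacks room when it arrives. Exact computation is impractical for large systems, so much of the theory lets capacities and arrival rates grow in proportion to a parameter $N$. The stationary occupancy then concentrates near a point $Nx$, and its fluctuations of order $\sqrt N$ follow a Gaussian law conditioned on a polyhedron (Kelly, 1986; Hunt and Kelly, 1989).

The stationary law does not say how long congestion lasts, or how the number of lost calls varies over an interval. These questions require a limit theorem for the fluctuation *process*. Such theorems are known for one critically loaded link (Borovkov, 1984; Puhalskii and Reiman, 1998) and for one overloaded link (Fricker et al., 2003). For networks, the problem has to our knowledge remained open since the stationary theorem. Critical links create a boundary with corners. Overloaded links create fast variables, which change on the time scale $1/N$ and decide which calls can enter. The two mechanisms act on the same calls.

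Our starting point comes from generative modelling. Fishman et al. (2023) showed that a Gaussian random walk which discards every step leaving a smooth domain converges to reflected Brownian motion. The rejection rule knows nothing about the normal to the boundary, yet the rejections add up to a normal push. A loss network is a sampler of this kind: independent infinite-server queues propose moves, and a membership test accepts or rejects them.

Here, we use this principle to solve the network problem. Rejections at critical links produce normal reflection, in a metric that is determined by the rejections at overloaded links. The result allows deterministic initial states, including states at corners of the polyhedron.

## 2 Background

**Loss networks.** Let $\mathbb N=\{0,1,\dots\}$. There are finitely many links $j\in\mathcal J$ and routes $r=1,\dots,d$. A call on route $r$ uses $A_{jr}\in\mathbb N$ circuits on link $j$. The matrix $A$ has rows $a_j$ and no zero column. Given integer capacities $C^N$, the state $\mathbf n^N_t$ takes values in $\{n\in\mathbb N^d:An\le C^N\}$. The moves
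$$n\to n+e_r\ \text{ at rate }\nu_r^N,\qquad n\to n-e_r\ \text{ at rate }\mu^N_r n_r$$
are proposed, and a move is rejected if it leaves this set. The chain is reversible, with stationary weights $\prod_r(\nu_r^N/\mu_r^N)^{n_r}/n_r!$.

**Large-capacity scaling.** Fix vectors $\nu,\mu,C$ with positive entries and real vectors $\alpha,\beta$. Throughout, $\nu^N/N\to\nu$, $\mu^N\to\mu$ and
$$\frac{\nu^N_r}{\mu^N_r}=\frac{\nu_r}{\mu_r}\big(N+\alpha_r\sqrt N+o(\sqrt N)\big),\qquad C^N=NC+\sqrt N\beta+o(\sqrt N).$$
Let $x$ minimise $\sum_r\{x_r\log(\mu_rx_r/\nu_r)-x_r\}$ subject to $x\ge0$ and $Ax\le C$. Fix a Lagrange multiplier $y\ge0$, so that
$$D_r:=\mu_rx_r=\nu_r e^{-(A^\top y)_r},\qquad y_j\,(C_j-\langle a_j,x\rangle)=0. \tag{1}$$
Write $D=\operatorname{diag}(D_r)$. The *overloaded* and *critical* links are
$$\mathcal O=\{j:y_j>0\},\qquad \mathcal C=\{j\notin\mathcal O:\langle a_j,x\rangle=C_j\}.$$
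Let $B$ consist of the rows of $A$ indexed by $\mathcal O$, and let $b_r$ be its columns. Put $V=\ker B$ and $q=\dim V$. The fluctuation and the free capacity of a state are
$$u(n)=\frac{n-Nx}{\sqrt N},\qquad m(n)=C^N_{\mathcal O}-Bn .$$
We study $\mathbf U^N_t=u(\mathbf n^N_t)$. Its limit lives in the closure of
$$\mathcal M=\{u\in E:\langle a_j,u\rangle<\beta_j,\ j\in\mathcal C\},\qquad E=\{u:Bu=\beta_{\mathcal O}\},$$
and has the potential $\Psi(u)=\sum_r(u_r-\alpha_rx_r)^2/(2x_r)$.

**Reflected SDEs.** Let $\Sigma$ be a positive semidefinite matrix with range $V$, and let $\mathbf W$ be a Brownian motion with covariance $2\Sigma$. Consider
$$\mathbf U_t=\mathbf U_0-\int_0^t\Sigma\nabla\Psi(\mathbf U_s)\,ds+\mathbf W_t-\mathbf k_t\in\overline{\mathcal M},\qquad \mathbf k_t=\sum_{j\in\mathcal C}\Sigma a_j\,\ell^j_t. \tag{2}$$
Each $\ell^j$ is continuous and non-decreasing, starts at $0$, and increases only when $\langle a_j,\mathbf U_t\rangle=\beta_j$.

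For the inner product $\langle\cdot,\Sigma^{-1}\cdot\rangle$ on $V$, this is normal reflection in a convex set. It therefore has a pathwise unique strong solution from every starting point (Tanaka, 1979). By convexity of $\mathcal M$ and $\Psi$, the distance in this metric between two solutions with the same noise is non-increasing. Hence the law depends continuously on the starting point.

The same statements hold for a bounded, relatively open convex polytope $\Omega\subset E$. Let $\pi$ be the probability measure on $\Omega$ with density proportional to $e^{-\Psi}$. We use the standard fact that the semigroup $T_t$ of the solution on $L^2(\pi)$ is the one associated with
$$\mathcal E(F)=\int_\Omega\langle\nabla F,\Sigma\nabla F\rangle\,d\pi,\qquad F\in H^1(\Omega), \tag{3}$$
where $\nabla F\in V$. Indeed, the diffusion associated with (3) solves the reflected equation (Pardoux and Williams, 1994), and that equation has a unique solution.

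## 3 Diffusion limits for loss networks via Metropolis rejection

Section 3.1 explains why the available arguments do not cover networks. Section 3.2 states our results and outlines the proofs. Table 1 compares the results.

### 3.1 Limitations of existing approaches

| Result | Links | Loading | Object |
|---|---|---|---|
| Kelly (1986); Hunt and Kelly (1989) | any number | any | stationary law, scale $\sqrt N$ |
| Hunt and Kurtz (1994); Zachary (2000) | any number | any | process, scale $N$ |
| Borovkov (1984); Puhalskii and Reiman (1998) | one | critical | process, scale $\sqrt N$ |
| Fricker et al. (2003) | one | overloaded | process, scale $\sqrt N$ |
| This paper | any number | any | process and losses, scale $\sqrt N$ |

*Table 1: Limit theorems for large loss networks.*

**Pointwise control of the boundary drift.** Fishman et al. (2023) verify the conditions of Stroock and Varadhan (1971) by showing that the drift caused by rejection is asymptotically normal wherever it is large. Their argument uses a smooth boundary and Gaussian proposals. For a loss network, the conclusion fails even on a flat face. A link with one free circuit rejects only the calls that need two or more, so the direction of the drift changes from one lattice layer to the next.

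**Averaging.** In the interior, one can average over the fast process $m(\mathbf n^N_t)$. Near a critical face, however, some routes are blocked, and the fast process has different transitions. Each intersection of faces produces a further boundary layer. A proof through generators would have to control all of these layers.

**The Metropolis structure.** Rejection deletes edges from a reversible chain and leaves the other conductances unchanged, up to normalisation. The Dirichlet form thus has no boundary term. We exploit this by computing the limiting energy in the interior and deducing the reflection from it.

### 3.2 Relating the network to a reflected diffusion

We work under assumptions (A1) and (A2), stated at the end of this section. They hold, for example, whenever every link has a route that uses one circuit on that link and nothing else. The first step is to define the metric.

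**Definition 1.** Let $\mathsf F=\mathbb N^{\mathcal O}\cap(C^N_{\mathcal O}+B\mathbb Z^d)$. Let $\varpi$ be the probability measure on $\mathsf F$ proportional to $e^{-\langle y,m\rangle}$, where $\langle y,m\rangle=\sum_{j\in\mathcal O}y_jm_j$. The *effective matrix* is the symmetric matrix $\Sigma$ given by
$$\langle\xi,\Sigma\xi\rangle=\inf_{\chi:\mathsf F\to\mathbb R}\ \sum_{r=1}^d\sum_{m\in\mathsf F}D_r\,\varpi(m)\big(\xi_r+\chi(m)-\chi(m+b_r)\big)^2. \tag{4}$$

Lemma 5 shows that $\Sigma$ is well defined, has range $V$ and satisfies $\Sigma\preceq D$. If no link is overloaded, then $\mathsf F$ is a single point and $\Sigma=\operatorname{diag}(\nu)$. Our main result is the following.

**Theorem 2.** *Assume (A1) and (A2). Suppose that $\mathbf U^N_0$ converges in law to a random variable $\mathbf U_0$ with values in $\overline{\mathcal M}$. Then, for every $T>0$, $\mathbf U^N$ converges weakly in the Skorokhod space $\mathrm D([0,T],\mathbb R^d)$ to the solution of (2), with $\Sigma$ given by (4). The hypothesis on $\mathbf U_0^N$ holds for the stationary network, and $\mathbf U_0$ then has density proportional to $e^{-\Psi}$ on $\mathcal M$.*

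*Outline of the proof.* We first confine the chain to a box by rejecting further moves. We then prove that its Dirichlet form converges to (3). The function $\chi$ in (4) is the correction of order $N^{-1/2}$ that a test function needs in the fast variable. This identifies the limit for initial laws whose densities are bounded in $L^2$.

To handle a deterministic start, we prove a Nash-type inequality that is uniform up to the corners. It rests on the observation that rounding a feasible real vector downwards gives a feasible state. The inequality shows that the chain acquires a bounded $L^2$ density before it has moved appreciably. The full proof is in Appendix C. ∎

We next identify the rejections themselves. Let $\mathbf L^N_{t,r}$ be the number of calls lost on route $r$ by time $t$, and set
$$\hat{\mathbf L}^N_{t,r}=N^{-1/2}\big(\mathbf L^N_{t,r}-(\nu^N_r-N\mu^N_rx_r)\,t\big).$$

**Theorem 3.** *Under the hypotheses of Theorem 2, $(\mathbf U^N,\hat{\mathbf L}^N)$ converges weakly to $(\mathbf U,\hat{\mathbf L})$, where*
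$$\hat{\mathbf L}_t=\int_0^t\big(\Sigma\nabla\Psi(\mathbf U_s)-\operatorname{diag}(\mu)\mathbf U_s\big)\,ds+\mathbf W'_t+\mathbf k_t .$$
*Here $\mathbf W'$ is a Brownian motion with covariance $\operatorname{diag}(\nu)+D-2\Sigma$, independent of $(\mathbf U_0,\mathbf W)$. In particular, if no link is overloaded, then $N^{-1/2}\mathbf L^N_{\cdot,r}$ converges to $\nu_r\sum_{j\in\mathcal C}A_{jr}\ell^j$, jointly in $r$.*

One might expect overloaded links simply to condition the noise of the accepted traffic to lie in $V$. This would replace $\Sigma$ by
$$\Sigma_0=D-DB^\top(BDB^\top)^{-1}BD .$$
The next result, proved in Appendix B, says when this guess is correct.

**Proposition 4.** *Suppose that $B\mathbb Z^d=\mathbb Z^{\mathcal O}$. Then $\Sigma\preceq\Sigma_0$. Equality holds if and only if the distinct non-zero columns of $B$ are linearly independent.*

**Assumptions on the network.** We require:

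- **(A1)** The set $\mathcal M$ is non-empty.
- **(A2)** The class of $C^N_{\mathcal O}$ modulo $B\mathbb Z^d$ does not depend on $N$.

Both hold under the customary hypothesis $A\mathbb Z^d=\mathbb Z^{\mathcal J}$ (Zachary and Ziedins, 2009, Section 2.4). Both also hold for every $A$ when no link is overloaded, because $\mathcal M$ then contains all vectors with sufficiently negative entries.

If the rows indexed by $\mathcal O\cup\mathcal C$ are merely linearly independent, then (A1) holds and there are finitely many classes in (A2). The theorems apply along each class.

## 4 Related work on approximations of constrained processes

The closest results are the single-link theorems in Table 1. Puhalskii and Reiman (1998) allow trunk reservation, and Fricker et al. (2003) study fluctuations around the fluid limit. We consider uncontrolled networks near their equilibrium point. The separation between occupancies and free capacities is the basis of the fluid theory of Hunt and Kurtz (1994). Kang and Williams (2007) give an invariance principle for domains with corners, in which the approximate reflection directions are part of the hypotheses.

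Our tools have the following origins. Burdzy and Chen (2008) use Dirichlet forms to prove convergence of lattice walks to reflected Brownian motion. Formula (4) is a variational formula of the kind familiar from reversible homogenisation (Kipnis and Varadhan, 1986), and our lower bound on the energy is a discrete two-scale argument (Allaire, 1992). We pass from energies to semigroups using Kuwae and Shioya (2003). The density estimate follows Nash's method, developed for finite chains by Diaconis and Saloff-Coste (1996), and its proof includes an error bound of the type of Hoffman (1952). The path estimate uses the forward–backward decomposition of Lyons and Zheng (1988).

## 5 Examples

### 5.1 Two links with through traffic

Let routes 1 and 2 use links 1 and 2 respectively, and let route 3 use both. Suppose that link 1 is overloaded and link 2 is critical. Then $B=(1,0,1)$, and Proposition 4 gives
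$$\Sigma=D_2\,e_2e_2^\top+\delta\,(e_3-e_1)(e_3-e_1)^\top,\qquad \delta=\frac{D_1D_3}{D_1+D_3}.$$
The direction of reflection is $-\Sigma a_2=(\delta,-D_2,-\delta)$. Thus saturation of link 2 raises the occupancy of route 1, which does not use that link.

If both links are overloaded, the three columns of $B$ are distinct and linearly dependent. The projection formula therefore fails already in this network.

### 5.2 Narrowband and wideband calls

Take $A=(1,2)$, $C=7$, $\mu=(1,1)$ and $\nu=(6,8)$. Then $x=(3,2)$ and $\varpi(m)=2^{-m-1}$. The space $V$ is spanned by $g=(2,-1)$.

For $\xi=(1,-\frac12)$, the minimiser in (4) is $\chi(m)=-\frac13(-\frac12)^m$. To check this, put $\theta_{m,r}=\xi_r+\chi(m)-\chi(m+b_r)$ and $t_m=2^{-m-1}-(-\frac14)^{m+1}$. Then $t_{-1}=0$ and
$$3\varpi(m)\theta_{m,1}=t_m+t_{m-1},\qquad 2\varpi(m)\theta_{m,2}=-t_m.$$
This is a sum of circulations around the triangles $\{m,m+1,m+2\}$. Hence the first variation vanishes for finitely supported perturbations, which suffices by Lemma 5.

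The minimum equals $3$, so $\Sigma=\frac{12}{25}gg^\top$, whereas $\Sigma_0=\frac6{11}gg^\top$. The limiting Ornstein–Uhlenbeck process relaxes at rate $22/25$. The projection formula would predict rate $1$.

## 6 Conclusion

We have determined the diffusion limit of a fixed-routing loss network near equilibrium, together with the fluctuations of its losses. Viewing blocking as Metropolis rejection reduces the problem to one effective matrix, and no boundary layer has to be solved. The argument relies on reversibility, so it does not cover trunk reservation or general holding times. It gives no rate of convergence and does not describe fluctuations around a fluid path that is still far from equilibrium.

---

# Supplementary material

## A Overview

Appendix B studies the effective matrix and proves Proposition 4. Appendix C proves Theorem 2, and Appendix D proves Theorem 3.

Throughout, $N$ is sufficiently large. Constants in $\lesssim$ and $\asymp$ may depend on the network and on the box size $R$ introduced below. They do not depend on $N$, on test functions or on initial states. If $q=0$, volume on $V$ means unit mass at its single point.

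## B The free-capacity graph

For each $m\in\mathsf F$ and each $r$, draw an edge $(m,r)$ directed from $m+b_r$ to $m$. It is a loop if $b_r=0$. Walks may use edges in either direction. The *displacement* of a walk is the vector $g\in\mathbb Z^d$ whose entry $g_r$ counts forward minus backward steps with label $r$.

A walk from $m$ with displacement $g$ ends at $m-Bg$. Conversely, if $m$ and $m-Bg$ belong to $\mathsf F$, such a walk exists: take all the backward steps first. So the graph is connected. Moreover, the displacements of the closed walks at any vertex form the lattice $\Lambda=V\cap\mathbb Z^d$. This lattice spans $V$, because $B$ has integer entries.

Let $\mathsf H$ be the Hilbert space of fields $\theta=(\theta_{m,r})$ with norm
$$\|\theta\|_{\mathsf H}^2=\sum_{m,r}D_r\varpi(m)\theta_{m,r}^2.$$
A *gradient* is a field of the form $(\mathrm d\chi)_{m,r}=\chi(m)-\chi(m+b_r)$. A field is a gradient exactly when its signed sum along every closed walk vanishes. The gradients in $\mathsf H$ therefore form a closed subspace $\mathsf G$. Identify $\xi\in\mathbb R^d$ with the constant field $(m,r)\mapsto\xi_r$, and let $\theta^\xi$ be its orthogonal projection onto $\mathsf G^\perp$.

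**Lemma 5.** *The infimum in (4) equals $\|\theta^\xi\|_{\mathsf H}^2$. It defines a matrix with $0\preceq\Sigma\preceq D$ and range $V$. Gradients of finitely supported functions are dense in $\mathsf G$.*

*Proof.* The infimum is the squared distance from $\xi$ to $\mathsf G$. It is a quadratic form because $\theta^\xi$ is linear in $\xi$. Taking $\chi=0$ gives $\Sigma\preceq D$.

The form vanishes exactly when the constant field $\xi$ is a gradient. This means that $\langle\xi,g\rangle=0$ for all $g\in\Lambda$. Hence $\ker\Sigma=V^\perp$.

For density, let $\mathrm d\chi\in\mathsf H$. Truncating $\chi$ at levels $\pm l$ does not increase $|\mathrm d\chi|$, so by dominated convergence we may assume that $\chi$ is bounded. Now multiply $\chi$ by indicators of finite sets increasing to $\mathsf F$. The gradients converge pointwise and boundedly. Since the total weight is finite, they converge in $\mathsf H$. ∎

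*Proof of Proposition 4.* Here $\mathsf F=\mathbb N^{\mathcal O}$. Linear functions $\chi$ produce the constant fields $\eta=\xi+B^\top\lambda$. The best of these satisfies $D\eta=\Sigma_0\xi$ and has squared norm $\langle\xi,\Sigma_0\xi\rangle$. Thus $\Sigma\preceq\Sigma_0$.

Equality holds at $\xi$ exactly when $\eta\perp\mathsf G$. By Lemma 5, this is equivalent to $\eta\perp\mathrm d\mathbf 1_{\{m\}}$ for every $m$. Put $g=\Sigma_0\xi$ and $G_b=\sum_{r:b_r=b}g_r$. After division by $\varpi(m)$, the condition reads
$$\sum_{b\ne0}G_b\big(1-e^{\langle y,b\rangle}\mathbf 1_{m\ge b}\big)=0\qquad\text{for all }m\in\mathbb N^{\mathcal O},$$
where $b$ runs over the distinct non-zero columns.

The functions $\mathbf 1_{m\ge b}$, $b\in\mathbb N^{\mathcal O}$, are linearly independent. To see this, evaluate a vanishing combination at a minimal $b$ with non-zero coefficient. The condition therefore says that $G_b=0$ for all $b\neq0$.

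As $\xi$ varies, $g$ ranges over $V$, and $V$ is defined by $\sum_{b\ne0}G_b\,b=0$. This relation forces all the $G_b$ to vanish exactly when the distinct non-zero columns are linearly independent. ∎

## C Convergence to the reflected process

### C.1 Localisation and stationary weights

Fix $u^\circ\in\mathcal M$ and $R>|u^\circ|_\infty$. Set $\Omega=\mathcal M\cap(-R,R)^d$, and let $\pi$, $\mathcal E$ and $T_t$ be as in (3). Define
$$\mathsf P=\big\{z\in\mathbb R^d: Az\le C^N,\ \ \lceil Nx_r-R\sqrt N\rceil\le z_r\le\lfloor Nx_r+R\sqrt N\rfloor\ \text{for all }r\big\},\qquad \mathsf S=\mathsf P\cap\mathbb Z^d.$$
Inside the box, non-negativity and the constraints of links outside $\mathcal O\cup\mathcal C$ hold automatically. Since $A$ has non-negative entries and the box has integer corners,
$$z\in\mathsf P\ \Rightarrow\ \lfloor z\rfloor\in\mathsf S,\qquad\quad n,n'\in\mathsf S\ \Rightarrow\ n\wedge n'\in\mathsf S, \tag{5}$$
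where both operations act coordinatewise.

Until the last paragraph of C.5, $\mathbf n^N$ and $\mathbf U^N$ refer to the chain that rejects every move leaving $\mathsf S$. Its reversible law $\pi_N$ is the original stationary law conditioned on $\mathsf S$. Write $T^N_t$ for its semigroup and $\|\cdot\|_p$ for the norm of $L^p(\pi_N)$. Its Dirichlet form is
$$\mathcal E_N(f)=\sum_r\sum_{n:\ n,\,n-e_r\in\mathsf S}\pi_N(n)\,\mu^N_rn_r\,\big(f(n)-f(n-e_r)\big)^2 .$$

Let $Q\subset V$ be a half-open fundamental parallelepiped of $\Lambda$, with $q$-dimensional volume $|Q|$. Put $Z=\int_\Omega e^{-\Psi}$.

**Lemma 6.** *Uniformly in $n\in\mathsf S$,*
$$\pi_N(n)=(1+o(1))\,|Q|\,N^{-q/2}\,\varpi(m(n))\,Z^{-1}e^{-\Psi(u(n))}. \tag{6}$$
*Under $\pi_N$, the pair $(u(n),m(n))$ converges in law to $\pi\otimes\varpi$. Under the stationary law of the original network, $u(n)$ converges to the law with density proportional to $e^{-\Psi}$ on $\mathcal M$.*

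*Proof.* By (1), the stationary weights are proportional to $\varpi(m(n))P_N(n)$. Here $P_N$ is the product Poisson law with means
$$e^{-(A^\top y)_r}\nu_r^N/\mu_r^N=x_r\big(N+\alpha_r\sqrt N+o(\sqrt N)\big).$$
Stirling's formula gives $P_N(n)=(c_0+o(1))N^{-d/2}e^{-\Psi(u(n))}$, uniformly in the box, for a constant $c_0>0$.

Fix $m\in\mathsf F$. The set $\{u(n):n\in\mathbb Z^d,\ m(n)=m\}$ is a translate of $N^{-1/2}\Lambda$ at distance $o(1)$ from $E$. Its points close to a given compact subset of $\Omega$ come from $\mathsf S$. Those that come from $\mathsf S$ are within $o(1)$ of $\overline\Omega$. For continuous $\phi$, Riemann sums thus give
$$|Q|N^{-q/2}\sum_{n\in\mathsf S:\,m(n)=m}\phi(u(n))\ \longrightarrow\ \int_\Omega\phi .$$
Each such slice of $\mathsf S$ has $O(N^{q/2})$ points, uniformly in $m$. We may therefore sum against $\varpi$ by dominated convergence. This proves the first two assertions.

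A Poisson law of mean $\lambda\ge1$ gives the integer $i$ mass at most a constant times $\lambda^{-1/2}e^{-|i-\lambda|/\sqrt\lambda}$. This follows by tilting by $e^{\pm i/\sqrt\lambda}$ and bounding the largest atom of the tilted law. Hence $P_N(n)\lesssim N^{-d/2}e^{-2c|u(n)|}$ for all $n$ and some $c>0$.

Summing over each slice, and then against $\varpi$, bounds the weight outside the box by $O(e^{-cR}N^{(q-d)/2})$, with a constant independent of $R$. The last assertion follows on letting $R\to\infty$. ∎

### C.2 A Nash-type inequality

**Proposition 7.** *There is a constant $K$ such that, for all $f:\mathsf S\to\mathbb R$ and $s\in[1/N,1]$,*
$$\|f\|_2^2\le Ks\,\mathcal E_N(f)+Ks^{-q/2}\|f\|_1^2. \tag{7}$$

*Proof.* Extend $m$ to real vectors, and put $h(z)=\langle y,m(z)\rangle$ and $w=e^{-h}$. The function $h$ is affine, with gradient independent of $N$. On $\mathsf P$ we have $h\asymp|m|$ and $0\le h\lesssim\sqrt N$. Let
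$$\mathcal D(f)=\sum_r\sum_{n,\,n-e_r\in\mathsf S}w(n)\big(f(n)-f(n-e_r)\big)^2 .$$
By (6), $\pi_N\asymp N^{-q/2}w$ and $\mathcal E_N\asymp N^{1-q/2}\mathcal D$. Taking $\rho=\sqrt{Ns}$, it suffices to prove
$$\sum_{\mathsf S}wf^2\lesssim\rho^2\,\mathcal D(f)+\rho^{-q}\Big(\sum_{\mathsf S}w|f|\Big)^2,\qquad1\le\rho\le\sqrt N. \tag{8}$$

*Step 1: bounded moves.* Join $n,n'\in\mathsf S$ by first decreasing coordinates to $n\wedge n'$ and then increasing them. This path stays in $\mathsf S$ and has length $|n-n'|_1$. If $|n-n'|\le l$, the weights along the path are comparable, and each edge is used by boundedly many such pairs, with bounds depending on $l$. Cauchy–Schwarz gives
$$\sum_{n,n'\in\mathsf S:\,|n-n'|\le l}w(n)\big(f(n)-f(n')\big)^2\le K_l\,\mathcal D(f). \tag{9}$$

*Step 2: a reference slice.* Fix $m_*\in\mathsf F$, and put $h_*=\langle y,m_*\rangle$ and $\mathsf Y=\{z\in\mathsf P:m(z)=m_*\}$. Let $z^\circ$ be the orthogonal projection of $Nx+\sqrt Nu^\circ$ onto $\{m=m_*\}$. The projection moves this point by $o(\sqrt N)$. So for some $c_1>0$, the point $z^\circ$ has slack at least $c_1\sqrt N$ in every inequality defining $\mathsf P$, apart from those of the overloaded links.

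The convex set $\mathsf Y$ thus contains a $q$-dimensional ball of radius $\gtrsim\sqrt N$ and has diameter $\lesssim\sqrt N$. Contracting this ball towards any $z\in\mathsf Y$ shows that
$$\operatorname{vol}_q\{z'\in\mathsf Y:|z'-z|\le\rho\}\gtrsim\rho^q,\qquad 1\le\rho\le\sqrt N. \tag{10}$$

We claim that each $n\in\mathsf S$ admits a point $z(n)\in\mathsf Y$ with
$$|z(n)-n|\lesssim1+h(n). \tag{11}$$
Let $p$ be the projection of $n$ onto $\{m=m_*\}$. Then $|p-n|\lesssim1+h(n)$. Hence $p$ violates the remaining inequalities by at most some $\eta\ge0$ with $\eta\lesssim1+h(n)$. Set
$$z(n)=(1-\sigma)p+\sigma z^\circ,\qquad \sigma=\frac{\eta}{\eta+c_1\sqrt N}.$$
This point violates no inequality. Since $|p-z^\circ|\lesssim\sqrt N$, we have $|z(n)-p|\lesssim\eta$, which proves (11).

*Step 3: large free capacity.* Let $l\ge1$ and $M=2h_*+1+l$. If $h(n)\ge M$, let $z'$ be the point of the segment $[n,z(n)]$ with $h(z')=h(n)-l$. Set $\tau(n)=\lfloor z'\rfloor$, which belongs to $\mathsf S$ by (5).

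We have $h(n)-h_*\ge(1+h(n))/2$, so (11) gives $|z'-n|\lesssim l$. Consequently there is a constant $c$, independent of $l$, such that
$$|\tau(n)-n|\le cl,\qquad w(n)\le ce^{-l}w(\tau(n)),$$
and $\tau$ is at most $cl^d$-to-one. By (9),
$$\sum_{h\ge M}wf^2\le2K_{cl}\,\mathcal D(f)+2c^2l^de^{-l}\sum_{\mathsf S}wf^2 .$$
Fix $l$ so that the last coefficient is at most $1/2$. Then
$$\sum_{\mathsf S}wf^2\lesssim\mathcal D(f)+\sum_{h<M}f^2. \tag{12}$$

*Step 4: bounded free capacity.* Put $\bar f(z)=f(\lfloor z\rfloor)$ for $z\in\mathsf Y$. The weights $w(\lfloor z\rfloor)$ are bounded below on $\mathsf Y$, and each unit cube meets $\mathsf Y$ in bounded $q$-volume.

For $h(n)<M$, compare $f(n)$ with the values of $\bar f$ within distance $1$ of $z(n)$. By (11), these sets lie at bounded distance from $n$ and have bounded overlap. Using (9) and (10), we obtain
$$\sum_{h<M}f^2\lesssim\mathcal D(f)+\int_{\mathsf Y}\bar f^{\,2},\qquad\int_{\mathsf Y}|\bar f|\lesssim\sum_{\mathsf S}w|f|. \tag{13}$$

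For $g\in V$ with $|g|\le\rho$, we also have
$$\int_{\mathsf Y\cap(\mathsf Y-g)}\big(\bar f(z+g)-\bar f(z)\big)^2dz\lesssim\rho^2\,\mathcal D(f). \tag{14}$$
For $\rho=1$ this follows from (9). In general, divide $g$ into $\lceil\rho\rceil$ equal steps, which stay in $\mathsf Y$ by convexity, and apply Cauchy–Schwarz.

Now average the inequality $|\bar f(z)|\le|\bar f(z)-\bar f(z')|+|\bar f(z')|$ over the set in (10), square it, and integrate in $z$. Jensen's inequality and (14) control the first term. Young's convolution inequality controls the second. The result is
$$\int_{\mathsf Y}\bar f^{\,2}\lesssim\rho^2\mathcal D(f)+\rho^{-q}\Big(\int_{\mathsf Y}|\bar f|\Big)^2.$$
Together with (12) and (13), this proves (8). ∎

### C.3 Smoothing and tightness

Start the chain at $n_0^N\in\mathsf S$, where $u(n^N_0)\to u_0\in\overline\Omega$. Since $Bu_0=\beta_{\mathcal O}$, we have $h(n_0^N)=o(\sqrt N)$. Let $p^N_t$ be the density of the law of $\mathbf n^N_t$ with respect to $\pi_N$. Put
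$$t_N=\frac{Kh(n^N_0)}{2N}=o(N^{-1/2}).$$

**Lemma 8.** *For $0<t\le1$, we have $\|p^N_{t_N+t}\|_2^2\lesssim t^{-q/2}$.*

*Proof.* Let $\psi(t)=\|p_t^N\|_2^2$. Then $\psi'=-2\mathcal E_N(p^N_t)$ and $\|p^N_t\|_1=1$. By (7) and Grönwall's lemma,
$$\psi(t+t')\le e^{-2t'/(Ks)}\psi(t)+Ks^{-q/2},\qquad s\in[1/N,1]. \tag{15}$$
By (6), $\psi(0)\lesssim N^{q/2}e^{h(n_0^N)}$. Taking $s=1/N$ gives $\psi(t_N)\lesssim N^{q/2}$.

Choose $\lambda$ with $e^{-2\lambda/K}=2^{-1-q/2}$. Put $s_i=2^i/N$ and
$$\gamma_i=s_i^{q/2}\,\psi\big(t_N+\lambda(s_1+\dots+s_i)\big).$$
Then $\gamma_0\lesssim1$, and (15) gives $\gamma_i\le\gamma_{i-1}/2+K$ as long as $s_i\le1$. So the $\gamma_i$ are bounded.

Given $t$, take the largest $i\ge0$ with $s_i\le1$ and $\lambda(s_1+\dots+s_i)\le t$. Then $s_i\gtrsim t$, and the claim follows because $\psi$ is non-increasing. ∎

**Lemma 9.** *The sequence $\mathbf U^N$ is tight, and its limit points are continuous.*

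*Proof.* Write $\operatorname{osc}(I)$ for the oscillation of $\mathbf U^N$ on an interval $I$. We first show that the stationary chain satisfies, for each $p\ge2$,
$$\mathbb E_{\pi_N}\big[\operatorname{osc}([0,t])^p\big]\lesssim_p t^{p/2},\qquad t\ge1/N. \tag{16}$$
Let $\mathbf M$ be the martingale part of $\mathbf U^N$. Let $\hat{\mathbf M}$ be the corresponding martingale of the chain reversed at time $t$, which has the same law. At continuity times $s\le t$, the drift terms cancel in the identity
$$2(\mathbf U^N_s-\mathbf U^N_0)=\mathbf M_s-(\hat{\mathbf M}_t-\hat{\mathbf M}_{t-s}).$$
The quadratic variation of each martingale is $1/N$ times the number of jumps. That number is dominated by a Poisson variable of mean $O(Nt)$. The Burkholder–Davis–Gundy inequality gives (16).

Return to the initial state $n_0^N$. Apply Cauchy–Schwarz at time $t_N+t$, followed by Lemma 8 and (16) with $p=2q+8$. For $1/N\le t\le1$, this gives
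$$\mathbb P\big(\operatorname{osc}([t_N+t,t_N+2t])>t^{1/4}\big)\lesssim t^{-q/4}\,t^{p/8}=t .$$
Fix $\varepsilon\in(0,1)$ and sum over the values $t=2^{-i}\varepsilon\ge1/N$, $i\ge1$. The corresponding intervals cover $[t_N+2/N,\,t_N+\varepsilon]$. On $[0,t_N+2/N]$ the expected number of jumps is $o(\sqrt N)$, so the oscillation there tends to zero in probability. Since $\sum_{i\ge1}2^{-i/4}<6$,
$$\limsup_N\mathbb P\big(\operatorname{osc}([0,\varepsilon])>6\varepsilon^{1/4}\big)\lesssim\varepsilon. \tag{17}$$

Finally, cover $[\varepsilon,T]$ by intervals of length $\delta$. By (16) with $p=4$, the stationary probability that one of them has oscillation above $\eta$ is $O(T\delta/\eta^4)$. Lemma 8 bounds $\|p^N_\varepsilon\|_2$ uniformly in $N$. By Cauchy–Schwarz, the corresponding probability from $n_0^N$ therefore vanishes as $N\to\infty$ and then $\delta\to0$. Together with (17), this proves the lemma. ∎

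### C.4 Convergence of the energies

We say that $f_N\in L^2(\pi_N)$ converges *weakly* to $F\in L^2(\pi)$ if $\sup_N\|f_N\|_2<\infty$ and
$$\sum_n\pi_N(n)f_N(n)\phi(u(n))\to\int F\phi\,d\pi\qquad\text{for all }\phi\in C(\mathbb R^d).$$
It converges *strongly* if, in addition, $\|f_N\|_2\to\|F\|_{L^2(\pi)}$.

By Lemma 6, these are the usual notions for a convergent sequence of Hilbert spaces. Inner products of a weakly and a strongly convergent sequence converge. Multiplication by $\phi\circ u$ preserves strong convergence.

Set $\mathcal E=\infty$ outside $H^1(\Omega)$. Theorem 2.4 of Kuwae and Shioya (2003) states that the two properties below, known as Mosco convergence, imply
$$f_N\to F\text{ strongly}\quad\Longrightarrow\quad T^N_tf_N\to T_tF\text{ strongly, for every }t\ge0. \tag{18}$$

**Proposition 10.**

*(a) If $f_N\to F$ weakly, then $\liminf_N\mathcal E_N(f_N)\ge\mathcal E(F)$.*

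*(b) Every $F\in L^2(\pi)$ is the strong limit of a sequence with $\limsup_N\mathcal E_N(f_N)\le\mathcal E(F)$.*

*Proof.* Let $v(n)$ be the orthogonal projection of $u(n)$ onto $E$, and let $\Pi$ be the orthogonal projection onto $V$. Then $v(n-e_r)=v(n)-N^{-1/2}\Pi e_r$.

(a) Passing to a subsequence, we may assume that the energies converge to a finite limit. For $m\in\mathsf F$, define a step function $F_{N,m}$ by giving it the value $f_N(n)$ on the cell $v(n)+N^{-1/2}Q$, for each $n\in\mathsf S$ with $m(n)=m$. Put
$$\Theta_{N,m,r}(v)=\sqrt N\big(F_{N,m}(v)-F_{N,m+b_r}(v-N^{-1/2}\Pi e_r)\big).$$
On the cell of $n$, this equals $\sqrt N(f_N(n)-f_N(n-e_r))$. For fixed $m$, both functions are eventually defined on any compact set $\Omega'\subset\Omega$. By (6), for every finite $\mathsf F'\subset\mathsf F$,
$$\mathcal E_N(f_N)\ge(1+o(1))\sum_{m\in\mathsf F'}\sum_rD_r\varpi(m)\int_{\Omega'}\Theta_{N,m,r}^2\,d\pi. \tag{19}$$
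Similarly, $F_{N,m}$ is bounded in $L^2(\Omega')$. A diagonal subsequence gives weak limits $F_m$ and $\Theta_{m,r}$ in $L^2_{\rm loc}(\Omega)$, for all $m$ and $r$.

Since $N^{-1/2}\Theta_{N,m,r}\to0$, we have $F_m=F_{m+b_r}$. The graph is connected, so all the $F_m$ coincide. To identify them, test $f_N$ against $\phi\circ v$ with $\phi\in C_c(\Omega)$. Finitely many slices are handled by (6). The remaining slices contribute arbitrarily little, by Cauchy–Schwarz and Lemma 6. It follows that $F_m=F$.

Consider a closed walk at $m$ with displacement $g\in\Lambda$. By telescoping,
$$\sqrt N\big(F_{N,m}(v+N^{-1/2}g)-F_{N,m}(v)\big)$$
is the signed sum of the functions $\Theta_{N,m',r}$ along the walk, each translated by $O(N^{-1/2})$. Passing to the limit in distributions gives
$$\partial_gF=\sum_{(m',r)\text{ in the walk}}\pm\,\Theta_{m',r}. \tag{20}$$
Every $g\in\Lambda$ occurs, so $F\in H^1_{\rm loc}(\Omega)$.

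There are only countably many closed walks. By (20), for almost every $v$ the field $\Theta_{m,r}(v)-(\nabla F(v))_r$ sums to zero along all of them. It is therefore a gradient, and (4) yields
$$\sum_{m,r}D_r\varpi(m)\Theta_{m,r}(v)^2\ge\langle\nabla F(v),\Sigma\nabla F(v)\rangle .$$
Apply weak lower semicontinuity in (19), and then let $\mathsf F'\uparrow\mathsf F$ and $\Omega'\uparrow\Omega$. This bounds $\int\langle\nabla F,\Sigma\nabla F\rangle\,d\pi$ by $\lim\mathcal E_N(f_N)$. As $\Sigma$ is positive definite on $V$, we also obtain $F\in H^1(\Omega)$.

(b) First let $F$ be the restriction of a smooth function on $E$, and fix $\varepsilon>0$. By Lemma 5, there are finitely supported $\chi_1,\dots,\chi_d$ with $\|e_i+\mathrm d\chi_i-\theta^{e_i}\|_{\mathsf H}\le\varepsilon$. Set
$$f_N(n)=F(v(n))+N^{-1/2}\sum_i(\nabla F(v(n)))_i\,\chi_i(m(n)).$$
Then $f_N\to F$ strongly. By Taylor's formula, uniformly over the edges of $\mathsf S$,
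$$\sqrt N\big(f_N(n)-f_N(n-e_r)\big)=\sum_i(\nabla F(v(n)))_i\,(e_i+\mathrm d\chi_i)_{m(n),r}+O(N^{-1/2}).$$
Rejection only removes non-negative terms from the energy. Lemma 6 therefore gives
$$\limsup_N\mathcal E_N(f_N)\le\int\big(\|\theta^{\nabla F}\|_{\mathsf H}+\varepsilon|\nabla F|_1\big)^2d\pi .$$
The right side tends to $\mathcal E(F)$ as $\varepsilon\to0$. Since $\Omega$ is bounded and convex, restrictions of smooth functions are dense in $H^1(\Omega)$ and in $L^2(\pi)$. A diagonal argument completes the proof. ∎

### C.5 Proof of Theorem 2

The statement about the stationary initial law is in Lemma 6. For the convergence, Skorokhod's representation theorem and conditioning reduce the problem to deterministic initial states with $u(n_0^N)\to u_0\in\overline{\mathcal M}$. Take $R>1+\max(|u_0|_\infty,|u^\circ|_\infty)$.

By Lemma 9, any subsequence of the localised processes has a further subsequence converging to a continuous process $\mathbf U'$ with $\mathbf U'_0=u_0$. Fix $\varepsilon\in(0,1)$. By Lemma 8, we may also assume that $p^N_\varepsilon$ converges weakly to a probability density $p_\varepsilon\in L^2(\pi)$.

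Let $0=t_0<\dots<t_k$, let $\phi_0,\dots,\phi_k$ be continuous, and write $\phi_i^N=\phi_i\circ u$. The Markov property gives
$$\mathbb E\prod_{i=0}^k\phi_i(\mathbf U^N_{\varepsilon+t_i})=\Big\langle p^N_\varepsilon,\ \phi^N_0\,T^N_{t_1}\big(\phi^N_1\cdots T^N_{t_k-t_{k-1}}\phi^N_k\big)\Big\rangle_{\pi_N}.$$
By (18), this converges to the same expression with $p_\varepsilon$, $T_t$ and $\pi$. Thus $\mathbf U'_{\varepsilon+\cdot}$ is the reflected diffusion in $\overline\Omega$, started from the law of $\mathbf U'_\varepsilon$.

Let $\varepsilon\to0$. The paths of $\mathbf U'$ are continuous, and the law of the reflected diffusion depends continuously on its starting point. So $\mathbf U'$ is the reflected diffusion in $\overline\Omega$ started at $u_0$. This proves convergence of the localised chain.

It remains to remove the box. The localised and original chains can be coupled to agree until the supremum norm of the fluctuation reaches $R-1$. By pathwise uniqueness, so can the two diffusions. The portmanteau theorem bounds the upper limit of the probability that the chains differ before time $T$ by
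$$\mathbb P\Big(\sup_{t\le T}|\mathbf U_t|_\infty\ge R-1\Big),$$
where $\mathbf U$ solves (2). This tends to zero as $R\to\infty$. ∎

## D Extension to the rejection counts

*Proof of Theorem 3.* Let $\mathbf J^+_{t,r}$ count the calls offered on route $r$, and let $\mathbf J^-_{t,r}$ count the departures. Define the martingale
$$\mathbf Z^N_{t,r}=N^{-1/2}\Big(\mathbf J^+_{t,r}-\nu_r^Nt-\mathbf J^-_{t,r}+\int_0^t\mu^N_r\mathbf n^N_{s,r}\,ds\Big).$$
Counting calls gives the exact identity
$$\hat{\mathbf L}^N_t=\mathbf Z^N_t-\int_0^t\operatorname{diag}(\mu^N)\mathbf U^N_s\,ds-(\mathbf U^N_t-\mathbf U^N_0). \tag{21}$$
In view of (2), it suffices to prove that $(\mathbf U^N,\mathbf Z^N)$ converges to $(\mathbf U,\mathbf W+\mathbf W')$. The covariance of $\mathbf W'$ is positive semidefinite, because $\Sigma\preceq D\preceq\operatorname{diag}(\nu)$.

By Theorem 2, $\mathbf n^N/N\to x$ uniformly on $[0,T]$ in probability. The martingale central limit theorem then shows that $\mathbf Z^N$ converges to a Brownian motion with covariance $\Xi=\operatorname{diag}(\nu)+D$. The pair is therefore tight. Let $(\mathbf U,\mathbf Z)$ be a limit point.

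To identify its law, fix a step function $\lambda:[0,T]\to\mathbb R^d$. Multiply the arrival rates by $e^{\lambda_r(t)/\sqrt N}$ and the departure rates by $e^{-\lambda_r(t)/\sqrt N}$. The logarithm of the likelihood ratio is
$$\sum_r\int_0^T\frac{\lambda_r}{\sqrt N}\,d(\mathbf J^+_r-\mathbf J^-_r)-\sum_r\int_0^T\Big[\nu^N_r\big(e^{\lambda_r/\sqrt N}-1\big)+\mu^N_r\mathbf n^N_{t,r}\big(e^{-\lambda_r/\sqrt N}-1\big)\Big]dt .$$
Expanding the exponentials, this equals
$$\int_0^T\langle\lambda,d\mathbf Z^N\rangle-\frac12\int_0^T\langle\lambda,\Xi\lambda\rangle\,dt+o_{\mathbb P}(1).$$
The likelihood ratios and their limit in law all have mean one, so the ratios are uniformly integrable.

On each interval where $\lambda$ is constant, the modified system is again a loss network. Its parameter $\alpha$ is replaced by $\alpha+2\lambda$, while $x$, $y$, $\mathcal M$ and $\Sigma$ are unchanged. Theorem 2 holds along every sequence of initial states whose fluctuations converge to a point of $\overline{\mathcal M}$. By the Markov property, we may apply it on successive intervals.

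The modified fluctuations thus converge to the solution $\mathbf U^\lambda$ of (2) with the additional drift $2\Sigma\lambda(t)$. For every bounded continuous functional $\Phi$, it follows that
$$\mathbb E\Big[\Phi(\mathbf U)\exp\Big(\int_0^T\langle\lambda,d\mathbf Z\rangle-\frac12\int_0^T\langle\lambda,\Xi\lambda\rangle\,dt\Big)\Big]=\mathbb E\,\Phi(\mathbf U^\lambda). \tag{22}$$
By the Cameron–Martin formula, the pair $(\mathbf U,\mathbf W+\mathbf W')$ also satisfies (22), since the exponential factor gives $\mathbf W$ the drift $2\Sigma\lambda$. By uniqueness of Laplace transforms, the identities (22) for all $\Phi$ and $\lambda$ determine the joint law. This proves the joint convergence.

Finally, suppose that no link is overloaded. Then $\Sigma=D=\operatorname{diag}(\nu)$ and $\mathbf W'=0$. The $r$-th entry of the integrand in Theorem 3 equals $-\nu_r\alpha_r$. This cancels the limit of the centring, because $N^{-1/2}(\nu^N_r-N\mu^N_rx_r)\to\nu_r\alpha_r$. Hence $N^{-1/2}\mathbf L^N$ converges to $\mathbf k$, whose $r$-th entry is $\nu_r\sum_{j\in\mathcal C}A_{jr}\ell^j$. ∎
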